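# CONVERGENCE OF TRAUB'S TWO-STEP METHOD TO MOST ROOTS OF A POLYNOMIAL FROM LINEARLY MANY STARTING POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every $\varepsilon>0$ and $d\ge2$ we give a grid of at most $C(\varepsilon)d$ points with the following property. For every complex polynomial of degree $d$ with roots in the closed unit disc, Traub's method started at these points converges to all roots, apart from a set of total multiplicity at most $\varepsilon d$. No separation of the roots is assumed, and linear growth in $d$ is optimal. The constant $C(\varepsilon)$ comes from compactness arguments and is not computed.

**MSC.** 65H04, 37F10, 30F45.

**Keywords.** Traub's method, convergence region, universal starting points, hyperbolic metric.

## 1. INTRODUCTION

Let $p$ be a complex polynomial of degree $d\ge2$. Newton's method and Traub's two-step method [12] for the equation $p(z)=0$ iterate the maps

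$$N(z)=z-\frac{p(z)}{p'(z)},\qquad T(z)=N(z)-\frac{p(N(z))}{p'(z)}. \tag{1}$$

Argyros and George [1] study $T$ and the two-step Newton method $N\circ N$ in Banach spaces under common Lipschitz hypotheses. Their motivation is that known convergence regions are small. We ask how large the true regions are for polynomials, and where to start without knowing the roots. Kantorovich's criterion [10] cannot answer this uniformly in $p$ (Example 13).

For $N$, and hence for $N\circ N$, Hubbard, Schleicher and Sutherland [9] constructed about $1.11\,d\log^2d$ starting points which find all roots of every polynomial of degree $d$ with roots in the unit disc. With random points, $O(d(\log\log d)^2)$ suffice with high probability [4]. These results rely on $N$ having no finite fixed points other than the roots. This fails for $T$ (Example 14).

Canela, Evdoridou, Garijo and Jarque [6] proposed constructing such starting sets for Traub's method. As a first step, they conjectured that the immediate basins of the roots are unbounded and simply connected. This has been verified for special families [6, 7, 8]. We know of no published bound on the number of starting points for Traub's method that is valid for all polynomials.

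Our main result, Theorem 11, shows that $C(\varepsilon)d$ fixed points find all but a fraction $\varepsilon$ of the roots. One orbit finds at most one root, so the order is optimal. We work with full basins, and neither use nor decide the conjecture of [6]. We do not obtain the case $\varepsilon=0$.

The proof joins a root to a circle surrounding all roots by a curve, and transports a piece of the basin along it. We use the coordinate $\log p$, familiar from [11], the hyperbolic metric, and a counting lemma of Benjamini and Schramm [3].

Section 2 describes one step of the method. Section 3 gives a convergence criterion along a curve, and Section 4 verifies it for most roots. Section 5 contains examples.

## 2. LOCAL ANALYSIS

Let $S(x,a)$ be the open Euclidean disc with center $x$ and radius $a$. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ and $\asymp$ are absolute. Put

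$$g=p/p',\qquad \kappa=g',\qquad F=(p\circ N)/p,\qquad\text{so that}\qquad T(z)=z-g(z)(1+F(z)).$$

Each root $\alpha$ is an attracting fixed point of $T$. Its basin $\mathcal B=\mathcal B(\alpha)$ is open and completely invariant.

Let $\mathcal C$ be the set of poles of $g$. If $\mathcal C=\emptyset$, then $p$ has a single root and $T$ is an affine contraction. We exclude this trivial case.

On $X=\{p\ne0\}$ we use the complete *flat metric* $|dz|/|g|=|d\log p|$. Its cone points form $\mathcal C$ and have total angle at most $4\pi d$. Let $\delta(z)$ be the flat distance from $z$ to $\mathcal C$. Every point is joined to a nearest cone point by a straight segment. Hence the flat area satisfies

$$\operatorname{area}\{\delta\le\rho\}\le2\pi d\rho^2. \tag{2}$$

For $z\in X\setminus\mathcal C$, define $\psi=\psi_z$ by $\psi(0)=z$ and $p(\psi(u))=p(z)e^u$. Its disc of convergence is $|u|<\delta(z)$. Moreover $\psi'=g\circ\psi$ and $\psi''/\psi'=\kappa\circ\psi$. We regard functions of $z$ also as functions of $u$.

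**Lemma 1.** *Let $\delta=\delta(z)>0$. There is $k\in\{0,1,\frac12,\frac13,\dots\}$ such that*

$$|\kappa-k|\le C/\delta,\qquad k|\kappa-k|\le C/\delta^2\qquad(|u|\le\delta/4).$$

*If $k=1/m$, then $\psi(u)=\phi(e^{u/m})$, where $\phi$ is injective on the annulus $|\log|w||<\delta/(2m)$.*

*Proof.* If $\psi$ is injective on $|u|<\delta/2$, Koebe's distortion theorem gives the claim with $k=0$.

Otherwise $\psi$ takes the same value at two points differing by $2\pi im$, where $0<2\pi m<\delta$. By uniqueness for $\psi'=g\circ\psi$, the number $2\pi im$ is a period. Thus $\psi$ extends to $|\operatorname{Re}u|<\delta/2$. Take $m$ minimal. Then $\phi$ is injective on $|\log|w||<H$, where $H=\delta/(2m)>\pi$.

By Koebe's theorem, $w\phi''/\phi'$ is bounded on $|\log|w||\le H-1$. The Jordan curve $\phi(e^{it})$ is positively oriented, since $p$ has winding number $m>0$ along it. Its turning number is therefore one, so $w\phi''/\phi'$ has mean zero on $|w|=1$. Its Laurent series now gives $w\phi''/\phi'=O(e^{-H/2})$ for $|\log|w||\le H/2$. Finally, $\kappa=(1+w\phi''/\phi')/m$. □

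Let $R_0$ be a sufficiently large absolute constant. On $\{\delta\ge R_0\}$, the function $\kappa$ is close either to $[0,\frac12]$ or to $1$. We call the first part the *regular region*:

$$\mathcal R=\{\delta\ge R_0,\ |\kappa|<3/4\}.$$

Define

$$s_0(\kappa)=-\frac1\kappa\log\left(1-\kappa-\kappa(1-\kappa)^{1/\kappa}\right),\qquad b=\frac{s_0'(0)}{s_0(0)}=\frac{(1+e^{-1})^2-e^{-1}}{2(1+e^{-1})}=0.549\ldots$$

The function $s_0$ is holomorphic near $[0,\frac12]$. On this interval, $(1-\kappa)^{1/\kappa}\in[\frac14,e^{-1}]$ and $s_0\in[\frac54,\frac52]$.

**Lemma 2.** *For $z\in\mathcal R$ and $|u|\le\delta/8$, we have $T(\psi(u))=\psi(\tau(u))$, where*

$$\tau(u)=u-s(u),\qquad s=s_0(\kappa)+O(\delta^{-2}).$$

*Put $W=(1-s'/2)/s$, with the derivative taken in $u$, and $\vartheta=\arg\frac{W}{1-b\kappa}$. Then*

$$\int_{\tau(u)}^uW(v)\,dv=1+O(\delta^{-3}),\qquad\vartheta=O(\delta^{-2}),\qquad|\nabla\vartheta|=O(\delta^{-3}). \tag{3}$$

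*Proof.* Normalize $\psi(0)=0$ and $\psi'(0)=1$, and let $\kappa_0=\kappa(z)$. Lemma 1 and Cauchy's estimate give

$$\psi(u)=\frac{e^{\kappa_0u}-1}{\kappa_0}+O(\delta^{-2})\qquad(|u|\le10).$$

Solving $\psi(v)=N(z)=-1$ gives $F(z)=e^v=(1-\kappa_0)^{1/\kappa_0}+O(\delta^{-2})$. Solving $\psi(-s)=-1-F(z)$ gives the formula for $s$ at $z$. The same computation applies at every point $\psi(u)$ with $|u|\le\delta/4$.

In particular, $s=s_0(k)+O(1/\delta)$. Hence $s'=O(\delta^{-2})$ and $s''=O(\delta^{-3})$. With $s,s'$ evaluated at $u$, we have, for $|v-u|\le3$,

$$W(v)=\frac1s-\frac{s'(v-u)}{s^2}-\frac{s'}{2s}+O(\delta^{-3}).$$

Integration proves the first estimate in (3).

The function $Q(\kappa)=s_0(\kappa)(1-b\kappa)$ is positive on $[0,\frac12]$, and $Q'(0)=0$. By Lemma 1,

$$\operatorname{Im}Q(\kappa)=O\big((k+|\kappa-k|)|\kappa-k|\big)=O(\delta^{-2}).$$

Since $W/(1-b\kappa)=1/Q(\kappa)+O(\delta^{-2})$, this bounds $\vartheta$. The gradient bound follows because $\vartheta$ is harmonic. □

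The functions $s$, $W$ and $\vartheta$ do not depend on the center of the chart. The almost invariant form $W\,du$ is a truncation of a form used by Buff [5].

Let $J(z)=\tau'(0)=T'(z)g(z)/g(T(z))$. Differentiating (3) gives $W(T(z))J(z)/W(z)=1+O(\delta^{-3})$. Also, $W$ is close to $[\frac25,\frac45]$. So there is an absolute $\eta_0>0$ such that every orbit $z_0,\dots,z_q$ in $\mathcal R$ with $\sum_{j<q}\delta(z_j)^{-3}\le2\eta_0$ satisfies

$$\frac13\le\Big|\prod_{j<q}J(z_j)\Big|\le3,\qquad\Big|\arg\prod_{j<q}J(z_j)\Big|\le\frac1{10}. \tag{4}$$

**Lemma 3.** *Suppose $\delta(z)\ge2R_0$ and $z\notin\mathcal R$. Then the level curve of $|p|$ through $z$ encloses exactly one root, which is simple. The flat ball of radius $5$ about $z$ lies in its basin. Inside the curve, $\delta\ge R_0$ and $\kappa$ is close to $1$.*

*Proof.* Here $m=1$ in Lemma 1, so $p$ is univalent inside the curve. Thus $\phi$ extends univalently to $|w|<e^{\delta/2}$. By Koebe's theorem, $\phi$ is nearly affine on $|w|\le e^{10}$. Hence $|\phi^{-1}(T(\phi(w)))|\le|w|/2$ for $|w|\le e^5$, and $\kappa$ is close to $1$ there. Finally, the curve has flat length $2\pi$ and encloses no point of $\mathcal C$. So $\delta\ge\delta(z)-\pi$ inside it. □

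For a sequence $M=(M_j)_{j\ge1}$, call $z\in X\setminus\mathcal C$ *$M$-tame* if

$$|p(z+g(z)\zeta)|\le M_j|p(z)|\qquad(|\zeta|\le j,\ j\ge1).$$

Call $z'$ *$H$-close* to $z$ if

$$\frac{|z'-z|}{|g(z)|}\le H,\qquad\left|\log\Big|\frac{g(z')}{g(z)}\Big|\right|\le H,\qquad\left|\log\Big|\frac{p(z')}{p(z)}\Big|\right|\le H.$$

A point $H$-close to an $M$-tame point is $M'$-tame, with $M'$ depending only on $M$ and $H$. By Lemma 1, points within flat distance $5$ of a point with $\delta\ge R_0$ are $C$-close to it.

**Lemma 4.** *Let $\gamma$ be a curve in $X\setminus\mathcal C$ of flat length at most $\ell$, parametrized by flat arclength, with $(\log|g\circ\gamma|)'\le2$. If $\gamma(0)$ is $M$-tame, then every point of $\gamma$ is $H$-close to $\gamma(0)$, with $H=H(M,\ell)$.*

*Proof.* Along $\gamma$, the function $\log|p|$ changes by at most $\ell$, and $|g|\le e^{2\ell}|g(\gamma(0))|$. So $\gamma$ stays within Euclidean distance $\ell e^{2\ell}|g(\gamma(0))|$ of $\gamma(0)$. Tameness and Cauchy's estimate bound $|p'|$ from above there. This bounds $|g|$ from below along $\gamma$. □

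## 3. SEMILOCAL CONVERGENCE ANALYSIS

For a closed set $K\subset\mathbb C$, let $\lambda_K$ be the hyperbolic density, of curvature $-1$, of $\mathbb C\setminus K$. We put $\lambda_K=\infty$ on $K$. If $K$ has fewer than two points, we put $\lambda_K=0$ off $K$. By Montel's theorem, $\lambda_K$ is the supremum of $\lambda_E$ over the finite subsets $E$ of any dense subset of $K$.

The theorem of Beardon and Pommerenke [2], applied to $K$ and to its two-point subsets, gives

$$\lambda_K(z)\asymp\sup_{\substack{a,a'\in K,\ a\ne a'\\|z-a|\le|z-a'|}}\ \frac1{|z-a|\left(1+\big|\log|\frac{z-a}{a'-a}|\big|\right)}. \tag{5}$$

We measure the presence of the basin near $z$ by

$$K_r(z)=\{e:S(e,r|g(z)|)\subset\mathcal B\},\qquad\Lambda_r(z)=|g(z)|\,\lambda_{K_r(z)}(z).$$

If $\Lambda_r(z)\ge a>0$, the Schwarz–Pick lemma shows that $K_r(z)$ meets $S(z,3|g(z)|/a)$. If also $\delta(z)>3/a$, then $K_r(z)$ meets the flat ball of radius $3/a$ about $z$.

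Fix a free ultrafilter on $\mathbb N$. Limits are taken along it, and "almost all" refers to it. Given polynomials $p_n$, roots $\alpha_n$ and points $\mathbf z=(z_n)$, put

$$\Lambda(\mathbf z)=\sup_{r>0}\lim_n\Lambda_r(z_n).$$

Suppose that all $z_n$ are $M$-tame. Then

$$f_n(\zeta)=p_n(z_n+g_n(z_n)\zeta)/p_n(z_n)$$

converges locally uniformly to an entire function $f$ with $f(0)=f'(0)=1$. Let $T_f$ be its Traub map. It is holomorphic off the set $\mathcal C_f$ of poles of $f/f'$.

Let $E=E(\mathbf z)$ be the open set of those $\zeta$ which have a fixed neighborhood contained in the rescaled basin of $\alpha_n$ for almost all $n$. Replacing $\mathbf z$ by an $H$-close sequence changes $E$ only by an affine map.

**Lemma 5.** *Let $z_n\in\mathcal R$ be $M$-tame. Then $\Lambda(\mathbf z)=\lambda_{\overline E}(0)$. If $E\neq\emptyset$, then $\mathcal C_f\subset\overline E$, and $T_f$ maps $\mathbb C\setminus\overline E$ into itself. Moreover,*

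$$\Lambda(\mathbf z)\ge\lim_n|J(z_n)|\cdot\Lambda(T\mathbf z). \tag{6}$$

*Proof.* Each finite subset of $E$ lies in the rescaled set $K_r(z_n)$ for some $r$ and almost all $n$. Conversely, all finite limit points of these sets belong to $E$. So they avoid any given compact subset of $\mathbb C\setminus\overline E$ for almost all $n$. These two facts give the two inequalities in the first assertion.

The Traub maps of $f_n$ converge to $T_f$ near every point where $f'\neq0$, and the zeros of $f$ are fixed. Hence $T_f^{-1}(E)\subset E$. By Lemma 2, $T_f$ is nonconstant and hence open.

Let $E\ne\emptyset$ and $\zeta\in\mathcal C_f$. If $f$ is transcendental, then $\zeta$ is an essential singularity of $T_f$, so preimages of $E$ accumulate at $\zeta$. If $f$ is a polynomial, then $\zeta$ is a pole and $\infty$ is a repelling fixed point. By Montel's theorem, the iterates cannot omit $E$ near $\zeta$. In both cases $\zeta\in\overline E$.

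Openness now gives the invariance of $\mathbb C\setminus\overline E$, and (6) is the Schwarz–Pick lemma. If $E=\emptyset$, both sides of (6) vanish. □

The next lemma restores a definite density near a critical point. It is essential that its constant does not depend on $M$.

**Lemma 6.** *For each $R\ge R_0$ there is $c_0(R)\in(0,1]$ with the following property. If $z_n\in\mathcal R$ are $M$-tame for some $M$, $\delta(z_n)\le4R$, and $E(\mathbf z)\ne\emptyset$, then $\Lambda(\mathbf z)\ge c_0(R)$.*

*Proof.* Otherwise there are limit pairs $(f_j,E_j)$ as above with $\lambda_j(0)\to0$, where $\lambda_j=\lambda_{\overline E_j}$. Write $T_j,g_j,F_j,\psi_j,\tau_j$ for the associated functions. The local estimates of Lemma 2 pass to them. In particular, $\psi_j$ and $\tau_j$ converge on $|u|\le10$, to $\psi$ and $\tau$ say.

The sets $\overline E_j$ have at most one finite limit point $\xi$, because two such points would bound $\lambda_j(0)$ from below. Also $\xi\notin\psi(\{|u|\le4\})$, since otherwise backward invariance would produce a second limit point. Put $D=\mathbb C\setminus\{\xi\}$, or $D=\mathbb C$ if there is no $\xi$.

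*Step 1: the maps $T_j$ converge on $D$ to an affine map.* By (5), on each compact subset of $D$ and for almost all $j$,

$$\frac{\lambda_j(\zeta)}{\lambda_j(0)}\asymp\frac{|\xi|}{|\zeta-\xi|}\quad\text{if $\xi$ exists},\qquad\frac{\lambda_j(\zeta)}{\lambda_j(0)}\asymp1\quad\text{otherwise}.$$

To see this in the first case, note that pairs containing a point near $\xi$ dominate in (5). For such pairs the logarithmic factor tends uniformly to infinity, so it is asymptotically the same at $\zeta$ and at $0$. In the second case, the distances from $\zeta$ and from $0$ to any point of $\overline E_j$ are asymptotically equal.

Both comparison metrics are complete on $D$, and $T_j(0)$ converges in $D$. By Schwarz–Pick, $T_j$ converges locally uniformly to a holomorphic Lipschitz self-map $T_\infty$ of $D$. Liouville's theorem shows that $T_\infty$ is affine, or that $T_\infty(\zeta)=\xi+a(\zeta-\xi)^\nu$ with $\nu\in\mathbb Z$.

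By Lemma 2, near $0$ the map $T_\infty$ is within $O(1/R_0)$ of an affine map with slope in $[0.3,1]$. Also $1<|T_\infty(0)|<2$. In the second case,

$$\frac{T_\infty''(0)}{T_\infty'(0)}=\frac{1-\nu}\xi,\qquad T_\infty'(0)=\nu-\frac{\nu T_\infty(0)}\xi.$$

If $\nu\ne1$, the first identity gives $\nu/\xi=O(1/R_0)$. The second then puts the integer $\nu$ close to $[0.3,1]$, which is impossible. So $T_\infty$ is always an invertible affine map other than the identity.

*Step 2: the functions $g_j$ converge to an affine function.* Let $D'$ be $\mathbb C$ with the fixed point of $T_\infty$, if any, removed. Then $D'\subset D$ and $T_\infty(D')=D'$.

On a compact subset of $D'$, for almost all $j$, there are no points of $\mathcal C_{f_j}$ and no fixed points of $T_j$. Thus $F_j$ is holomorphic and omits $-1$ there. It also omits $0$. Indeed, if $F_j(\zeta)=0$, then $T_j(\zeta)$ is a zero of $f_j$, hence a fixed point of $T_j$, and it is close to $T_\infty(\zeta)\in D'$.

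The values $F_j(0)$ are close to $[\frac14,e^{-1}]$. By the theorems of Montel, Hurwitz and Picard, $F_j$ converges on $D'$ to a constant different from $-1$. Therefore $g_j=(\zeta-T_j)/(1+F_j)$ converges on $D'$ to an affine function $g_\infty$ whose zero set is $\mathbb C\setminus D'$.

The solution of $\psi'=g_\infty\circ\psi$, $\psi(0)=0$, is entire and takes values in $D'$. By continuous dependence, the corresponding solution exists on $|u|\le5R$ for some $f_j$, and then for almost all polynomials approximating this $f_j$. This contradicts $\delta\le4R$. □

Lemma 5 can be applied only a bounded number of times along an orbit. The next lemma treats orbit segments of arbitrary length. We shall use it $O(L)$ times, so the inequality $\beta>1$ is crucial.

**Lemma 7.** *There is an absolute $\beta>1$ with the following property. Let $0<c_1\le1$ and $L\ge C/c_1$. Let $z_0,\dots,z_q$ be an orbit in $\mathcal R$ with $\delta(z_j)\ge L$ and $\sum_{j<q}\delta(z_j)^{-3}\le\eta_0$. If $\Lambda_r(z_q)\ge c_1/2$, then*

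$$\Lambda_{r'}(z_0)\ge e^{-C(c_1L)^{-\beta}}\Big|\prod_{j<q}J(z_j)\Big|\,\Lambda_r(z_q),$$

*where $r'>0$ depends only on $r$ and $L$.*

*Proof.* Put $L'=\theta L$, with $\theta$ a small absolute constant, and $Y=24/c_1+10$. We may assume $Y\le L'$. Write $\psi=\psi_{z_0}$.

Induction on the number of steps, using (4), shows that

$$T^q\circ\psi=\psi_{z_q}\circ\Theta\quad\text{on }|u|\le20L',\qquad\Theta(0)=0,\qquad|\Theta'|\le3,\qquad\operatorname{Re}\Theta'\ge\tfrac14.$$

Indeed, these bounds keep each intermediate image in the chart of Lemma 2.

Since $\Lambda_r(z_q)\ge c_1/2$, there is $e_0$ with $|e_0|\le24/c_1$ and $\psi_{z_q}(\Theta(e_0))\in K_r(z_q)$. Let $e_j=\tau^j(e_0)$, $j\in\mathbb Z$, be its forward and backward orbit in $|u|\le19L'$. Consecutive real parts differ by between $1$ and $3$. Since $\operatorname{Im}s=O(1/L)$, we have $|\operatorname{Im}e_j|\le Y$.

Take a finite set $E_1\subset K_r(z_q)$ with at least two points. Put

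$$E_0=\{\psi(e_j)\}\cup\{\psi(u):|u|\le3L',\ \psi_{z_q}(\Theta(u))\in E_1\}.$$

The basin is completely invariant, and all the maps involved have distortion bounded in terms of $L$. So $E_0\subset K_{r'}(z_0)$ for some $r'=r'(r,L)$. We may assume $z_0\notin E_0$.

Let $\mu_0$ be the pullback of $\lambda_{E_0}$ by $\psi$. Let $\mu_1$ be the pullback of $\lambda_{E_1}$ by $\psi_{z_q}\circ\Theta$. Writing $y=\operatorname{Im}u$, we claim that

$$\mu_0(u)\ge\frac c{|y|+Y}\qquad(|u|\le2L'). \tag{7}$$

Take $k$ from Lemma 1 at $z_0$, and put $\rho=\min(|y|+Y,1/k)$. Choose two points $e_j$ whose real parts are within $3$ of $\operatorname{Re}u$ and within $3$ of $\operatorname{Re}u+\rho+7$, respectively. If $\rho=1/k$, translate them by periods of $\psi$ to within $\pi/k$ of height $y$. They are now within $C\rho$ of $u$. For $|v-u|\le C\rho$, Lemma 1 gives

$$\frac{\psi(v)-\psi(u)}{\psi'(u)}=\frac{e^{k(v-u)}-1}k+O(\theta\rho).$$

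So their images are at least $c\rho|\psi'(u)|$ apart and lie within $C\rho|\psi'(u)|$ of $\psi(u)$. Now (5) proves (7).

The function $h=\log(\mu_1/\mu_0)$ satisfies

$$\Delta h=\mu_0^2(e^{2h}-1).$$

It is bounded above near its finitely many singularities, because each cusp of $\mu_1$ is a cusp of $\mu_0$. These points are therefore removable in the following two applications of the maximum principle.

First, $\mu_0\ge c/L'$ on $|u|\le2L'$. Comparison with the supersolution $\log\big(C/(1-|u|^2/(2L')^2)\big)$ gives $h\le C$ on $|u|\le L'$.

Second, where $h>0$ we have $\Delta h\ge ch/(y^2+Y^2)$. For $0<\sigma<1$ and $\beta=1+\sigma$, put

$$U=\left(\sqrt{y^2+Y^2}+Y/\sigma\right)^\beta+\sigma(|u|^2+Y^2)^{\beta/2}.$$

Direct differentiation gives $\Delta U\le4\beta\sigma U/(y^2+Y^2)$. Fix $\sigma$ so small that $4\beta\sigma\le c$. Since $U\ge\sigma L'^\beta$ on $|u|=L'$, the maximum principle yields

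$$h(0)\le CU(0)/L'^\beta\le C(Y/L)^\beta.$$

As $\Theta'(0)=\prod_{j<q}J(z_j)$, taking the supremum over $E_1$ finishes the proof. □

Fix a sufficiently small absolute $\eta>0$. Let $\gamma:[0,\ell]\to X\setminus\mathcal C$ be a $C^1$ curve parametrized by flat arclength $t$. The conditions (A), with parameters $R,B,L,M$, are:

(a1) The flat ball of radius $5$ about $\gamma(0)$ lies in $\mathcal B(\alpha)$. Moreover, $\delta(\gamma(0))\ge2R$ and $\delta(\gamma(\ell))\ge3L$.

(a2) If $t>0$ and $\delta(\gamma(t))\ge2R$, then $\gamma(t)\in\mathcal R$ and $W\,du/dt>0$.

(a3) $\int_{\gamma\cap\{\delta\ge R\}}\delta^{-3}dt\le\eta$, and $\gamma\cap\{\delta\le3L\}$ has length at most $BL^2$.

(a4) $(\log|g\circ\gamma|)'\le2$, and every point of $\gamma$ with $\delta\le2L$ is $M$-tame.

**Theorem 8.** *For $R\ge2R_0$ and $B\ge1$ there is $L\ge10R$ such that, for every $M$, there is $r\in(0,1]$ with the following property. For any polynomial, any root $\alpha$ and any curve satisfying (A), the basin $\mathcal B(\alpha)$ contains a disc $S(e,r|g(\gamma(\ell))|)$ with $e$ within flat distance $L$ of $\gamma(\ell)$.*

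*Proof.* Put $c_1=c_0(R)/6$. Choose $L\ge10R$ so large that Lemma 7 applies, $6/c_1\le L$, and

$$\exp\left(-C(3BL+1)(c_1L)^{-\beta}\right)\ge\tfrac12. \tag{8}$$

This is possible since $\beta>1$.

Suppose that no $r$ works, and take a counterexample for each $r=1/n$. We suppress the index $n$. It suffices to prove $\Lambda(\gamma(\ell))\ge c_1$. For then $\Lambda_r(\gamma(\ell))\ge c_1/2$ for some fixed $r$ and almost all $n$, which produces the required disc.

*Step 1: orbits follow the curve backwards.* Suppose $\delta>2R$ on $\gamma([t',t])$. Define $t=t_0>t_1>\dots>t_q\ge t'$, with $q$ maximal, by

$$\int_{\gamma([t_j,t])}W\,du=j.$$

Consecutive times differ by between $1$ and $3$. Let $z_j=T^j(\gamma(t))$. While $z_j$ is within flat distance $1$ of $\gamma(t_j)$, let $\omega_j$ be the integral of $W\,du$ along the short segment from $\gamma(t_j)$ to $z_j$. By (3),

$$\omega_{j+1}=\omega_j+O(\delta(\gamma(t_j))^{-3}).$$

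Hence $|\omega_j|\le C\eta$ by (a3). By induction, $z_j$ is within distance $1$ of $\gamma(t_j)$ for all $j\le q$, and $\sum_{j<q}\delta(z_j)^{-3}\le\eta_0$. The point $z_q$ is within distance $4$ of $\gamma(t')$.

*Step 2: if $\Lambda(z_q)\ge c_0$, then $\Lambda(z_0)\ge c_1$.* Consider the maximal blocks of consecutive indices with $\delta(z_j)\ge L$. Keep those containing an index with $\delta(z_j)\ge3L/2$. Between two such blocks, $\gamma$ spends length at least $L/3$ in $\{\delta\le3L\}$. So there are at most $3BL+1$ blocks.

Every step $z_j\mapsto z_{j+1}$ outside these blocks starts at a point with $\delta(z_j)\le3L/2$. By (a3), the number of these steps is bounded independently of $n$. By (a4), their starting points are uniformly tame. The pattern of blocks and single steps is the same for almost all $n$.

Proceed from $z_q$ back to $z_0$, applying Lemma 7 to the blocks and (6) to the single steps. By (4) and (8), at every stage

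$$\Lambda\ge c_0\cdot\tfrac13\cdot\tfrac12=c_1.$$

This also verifies the hypothesis of Lemma 7 each time it is needed.

*Step 3: passing the critical points.* Call a component of $\{t:\delta(\gamma(t))<3R\}$ an *encounter* if it contains a time with $\delta\le2R$. Each encounter has length between $R$ and $BL^2$, and their number is at most $BL^2$.

We prove that $\Lambda(\gamma(t))\ge c_1$ whenever $\delta(\gamma(t))\ge3R$, by induction on the number of encounters before $t$.

If there is none, apply Step 1 with $t'=0$. By (a1), the flat unit ball about $z_q$ lies in the basin. So $\Lambda(z_q)=\infty$, and Step 2 applies.

Otherwise, let $t''<t'$ be the endpoints of the last encounter before $t$, and apply Step 1 on $[t',t]$. The points $\gamma(t'')$ are $M$-tame, and $E(\gamma(t''))\ne\emptyset$. The latter follows from (a1) if $t''=0$, and from the induction hypothesis otherwise.

By Lemma 4, $z_q$ is $H$-close to $\gamma(t'')$, with $H$ independent of $n$. Thus the points $z_q$ are uniformly tame and $E(z_q)\ne\emptyset$. They lie in $\mathcal R$ and satisfy $\delta(z_q)\le4R$. Lemma 6 gives $\Lambda(z_q)\ge c_0$, and Step 2 completes the induction. □

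## 4. GLOBAL CONVERGENCE ANALYSIS

We first show that few points fail to be tame.

For a finite set $Z\subset\mathbb C$ and $x\in Z$, let $\rho_x$ be the distance from $x$ to $Z\setminus\{x\}$. Call $x$ *$(\theta,P)$-supported* if $S(x,\rho_x/\theta)$ contains at least $P$ points of $Z$ outside every disc of radius $\theta\rho_x$. Benjamini and Schramm [3, Lemma 2.3] proved that, for $0<\theta<1$ and $P\ge2$, at most $C(\theta)|Z|/P$ points of $Z$ are $(\theta,P)$-supported.

**Lemma 9.** *For every $a>0$ there is $M$ such that, for every polynomial of any degree $d$, the points of $\{\delta\ge1\}$ which are not $M$-tame have flat area at most $ad$.*

*Proof.* It suffices to choose each $M_j$ so that the $j$-th inequality in the definition fails on area at most $a'd$, where $a'=2^{-j}a$. Suppose this is impossible for some $j$. Take polynomials $p_n$, of degrees $d_n$, for which it fails with $M_j=n$ on area greater than $a'd_n$.

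Call the points where $\kappa\in\{2,3,4\}$ *nodes*. There are at most $6d_n$ of them. Fix $0<\sigma\le\frac12$ with $12\pi\sigma^2\le a'$. Removing the flat $\sigma$-balls about the nodes from the exceptional set leaves area greater than $a'd_n/2$. So the remainder contains $6d_n$ points at mutual flat distances at least $\sigma$.

Let $Z$ consist of these points and the nodes. Fix $\theta>0$ sufficiently small in terms of $\sigma$ and $j$, and put $P=\max(2,4C(\theta))$. At most $3d_n$ points of $Z$ are $(\theta,P)$-supported. Hence one of the chosen points, $x_n$, is not.

Rescale at $x_n$ as in Section 3. By Koebe's quarter theorem, the functions $f_n$ are bounded on $S(0,\frac14)$, and the rescaled distance $\rho_{x_n}$ is at least $\sigma/4$. However, $\max_{|\zeta|\le j}|f_n|\to\infty$.

Consider the points having a neighborhood on which $f_n$ is uniformly bounded for almost all $n$. Let $U$ be the component of this set containing $0$. On $U$, the functions $f_n$ converge to a nonconstant function. By the maximum principle, $U$ is simply connected. Its boundary therefore has no isolated points, and it contains two points of $|\zeta|\le j+1$ at distance at least $\frac14$ from each other.

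We claim that the number of nodes in any neighborhood of a point of $\partial U$ tends to infinity. Otherwise, some disc centered on $\partial U$ contains no nodes for almost all $n$. By Montel's theorem, $\kappa_n$ converges there to a meromorphic function. This function is not identically infinite, because the disc meets $U$.

Pass to a smaller disc, again centered on $\partial U$, on which $\kappa_n$ is bounded. Then $g_n$ converges there to a holomorphic function which is not identically zero. On a still smaller disc centered on $\partial U$, the functions $f_n'/f_n=1/g_n$ are bounded. This disc meets $U$, so $f_n$ is bounded on it. That contradicts the definition of $U$ and proves the claim.

Thus the rescaled $\rho_{x_n}$ lies in $[\sigma/4,j+2]$, and nodes accumulate at two points at distance at least $\frac14$. For our small $\theta$, the point $x_n$ is $(\theta,P)$-supported for almost all $n$, a contradiction. □

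**Lemma 10.** *For every $\varepsilon>0$ there are $R\ge2R_0$ and $B\ge1$ such that, for every $L\ge10R$, there is $M$ with the following property. Let $p$ have degree $d$ and all roots in $|z|\le1$. Put $\rho=3e^{3L/d}-1$. Except for roots of total multiplicity at most $\varepsilon d$, each root $\alpha$ satisfies one of the following:*

*(i) there is a curve satisfying (A) and ending on $|z|=\rho$;*

*(ii) $\mathcal B(\alpha)$ contains the flat ball of radius $5$ about a point of $|z|=\rho$.*

*Proof.* For $|z|\ge2$,

$$\frac d{|z|+1}\le\left|\frac{p'(z)}{p(z)}\right|\le\frac d{|z|-1}. \tag{9}$$

Since $\mathcal C$ lies in the unit disc, it follows that $\delta\ge3L$ on $|z|=\rho$.

Choose a smooth function $0\le\chi\le1$ which vanishes on $\{\delta\le R\}$, equals $1$ on $\{\delta\ge2R\}$, and satisfies $|\nabla\chi|\le2/R$. Set $\vartheta=0$ outside $\mathcal R$. With gradients taken in the flat metric, define

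$$G=(1-b)\log|p|+b\log|p'|,\qquad V=e^{-i\chi\vartheta}\,\nabla G.$$

In the coordinate $u$, we have $\nabla G=\overline{1-b\kappa}$. Hence $W\,du>0$ along $V$ in $\mathcal R\cap\{\delta\ge2R\}$.

The function $G=\log|p|-b\log|g|$ increases along $V$. So $(\log|g|)'\le1/b<2$ with respect to flat arclength.

Since $G$ is harmonic off the zeros of $pp'$, Lemmas 1 and 2 give

$$|V|\le C(1+1/\delta),\qquad|\operatorname{div}V|\le C\delta^{-3}\mathbf 1_{\{\delta\ge R\}}.$$

Moreover, $|V|\asymp1$ on $\{\delta\ge R\}$.

Surround each root by a circle so small that $\delta>3L$ on it, $V$ points outward, and the flat balls of radius $5$ about its points lie in the basin. For a root of multiplicity $m$, the flux of $\nabla G$ through the circle is $2\pi(m-b)$. As $\chi\vartheta$ is arbitrarily small there, the flux of $V$ is at least $m$. Let $\nu$ be the flux measure on the trajectories of $V$ starting from these circles.

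A trajectory never returns to one of the circles. Since $G$ increases, it stays away from the zeros of $pp'$. If it remains bounded, it tends to one of the finitely many zeros of $\nabla G$. At such a point $\kappa=1/b$, so $\delta<R_0$ and $V=\nabla G$ nearby. Only finitely many trajectories tend to it. Thus almost every trajectory reaches $|z|=\rho$.

Stop a trajectory when it first reaches this circle, or earlier if $\int_{\{\delta\ge R\}}\delta^{-3}dt$ reaches $\eta$. Until then, Liouville's formula shows that the flux through an infinitesimal tube of trajectories changes by a factor at most $e^{C\eta}\le2$. Consequently, for measurable $\varphi\ge0$,

$$\int\Big(\int_\gamma\varphi\,dt\Big)\,d\nu(\gamma)\le2\int_X\varphi\,|V|\,dA. \tag{10}$$

By (2),

$$\int_{\{\delta\ge R\}}\delta^{-3}|V|\,dA\le\frac{Cd}R,\qquad\int_{\{\delta\le3L\}}|V|\,dA\le CdL^2.$$

We discard three families of trajectories, using (10) and Markov's inequality.

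- Those stopped early have measure at most $Cd/(R\eta)$.
- Those with length greater than $BL^2$ in $\{\delta\le3L\}$ have measure at most $Cd/B$.
- Those with length greater than $1$ in the exceptional set of Lemma 9 have measure at most $Cad$.

Choose $R$, $B$ and $a$, depending only on $\varepsilon$, so that the total is at most $\varepsilon d$. The roots having no remaining trajectory then have total multiplicity at most $\varepsilon d$.

Let $\gamma$ be a remaining trajectory, starting near $\alpha$. From any of its points with $\delta\le2L$, go back to the last point with $\delta=3L$. The intervening arc has length at most $BL^2$. Its initial part of length $L>1$ lies in $\{\delta\ge1\}$, and so contains a point that is tame with the constants of Lemma 9. By Lemma 4, condition (a4) holds with a sequence $M$ depending only on $\varepsilon$ and $L$.

If all points of $\gamma$ with $\delta\ge2R$ lie in $\mathcal R$, then (A) holds. Otherwise, take the last point with $\delta\ge2R$ outside $\mathcal R$, and apply Lemma 3 there. Inside the level curve, $|p|$ increases along $V$. So the earlier part of $\gamma$ lies inside it, and the enclosed root is $\alpha$. If this last point is the endpoint, we have (ii). If not, the part of $\gamma$ starting there satisfies (A). □

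**Theorem 11.** *For every $\varepsilon>0$ there is $K=K(\varepsilon)\ge1$ with the following property. Let $p$ be a complex polynomial of degree $d\ge2$ with all roots in $|z|\le1$. Except for roots of total multiplicity at most $\varepsilon d$, the Traub basin of each root contains a disc of radius $1/(Kd)$ lying in*

$$\mathcal N_d=\{2\le|z|\le2+K/d\}.$$

*Consequently, Traub's method converges to each nonexceptional root from some point of*

$$\mathcal S_d=\mathcal N_d\cap\frac1{Kd}(\mathbb Z+i\mathbb Z).$$

*This set does not depend on $p$ and has at most $CK^4d$ points.*

*Proof.* Choose, in this order, $R$ and $B$ from Lemma 10, $L$ from Theorem 8, $M$ from Lemma 10, and $r$ from Theorem 8. All depend only on $\varepsilon$.

For each nonexceptional root, the basin contains a disc $S(e,r|g(z)|)$, where $|z|=\rho$ and $e$ is within flat distance $L$ of $z$. In case (i) this is Theorem 8. In case (ii) it follows from Koebe's theorem, after decreasing $r$ to at most $\frac14$.

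By (9), $|g(z)|\ge1/d$ and

$$3e^{2L/d}\le|e|+1\le3e^{4L/d}.$$

Hence $S(e,r/d)\subset\mathcal N_d$ if $K\ge3e^{4L}$. Take also $K\ge1/r$. Every disc of radius $1/(Kd)$ contains a lattice point. The bound on the number of lattice points follows by comparing areas. □

**Corollary 12.** *Let $p$ be as in Theorem 11 and have simple roots.*

*(i) Traub's method started at a uniformly random point of $\mathcal N_d$, with $K=K(\frac12)$, converges to a root with probability at least an absolute constant $c>0$.*

*(ii) Suppose that the roots found are divided out exactly after each round. Then all roots are found in at most $1+\log_2d$ rounds, from $O(d)$ starting points in total.*

*Proof.* Take $\varepsilon=\frac12$. For (i), there are at least $d/2$ disjoint discs of area $\pi/(Kd)^2$ in the basins, while $\mathcal N_d$ has area $O(K^2/d)$. For (ii), each round at least halves the degree, and a linear polynomial is solved in one step. □

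## 5. NUMERICAL EXAMPLES

**Example 13.** Let $p(z)=z^d-\sigma^d$, with $d\ge3$ and $0<\sigma\le1$. Kantorovich's condition at $x_0$ requires $p'(x_0)\ne0$ and implies

$$\frac{|p(x_0)p''(x_0)|}{|p'(x_0)|^2}\le\frac12.$$

For fixed $x_0\ne0$, the left side tends to $1-1/d>\frac12$ as $\sigma\to0$. So, for any finite set of starting points, the condition fails at all of them once $\sigma$ is small. In contrast, $\mathcal S_d$ finds at least $(1-\varepsilon)d$ roots for every $\sigma$.

**Example 14.** The polynomial $p(z)=z^3-3z+0.056$ has three real roots. We have

$$p(-0.8)=1.944,\qquad p'(-0.8)=-1.08,\qquad p(1)=-1.944,\qquad p'(1)=0.$$

Thus $N(-0.8)=1$ and $T(-0.8)=-0.8$. Since

$$T'=\frac{p''}{p'^2}\left(p+p\circ N-\frac{p\cdot(p'\circ N)}{p'}\right),$$

we also get $T'(-0.8)=0$. An open set of starting points therefore converges to a point which is not a root. Such fixed points for cubics were observed in [6]. Theorem 11 and Corollary 12 hold regardless of these additional attractors.
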